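# A Short Convergence Proof for the Proximal Quasi-Newton Method of Chen and Fukushima

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the global convergence theorem for the proximal quasi-Newton method of Chen and Fukushima. For a convex function $f:\Re^n\to\Re$ with a nonempty bounded set of minimizers, the theorem says that the method stops finitely if the inverses of the quasi-Newton matrices are bounded. We add to $f$ a multiple of the residual norm stored by the method, and show that the decrease of this sum controls the stopping criterion at every iteration. No lower bound on the stepsize is needed. For strongly convex $f$, we also derive the Q-linear, Q-superlinear and Dennis–Moré theorems for the method from one lemma, under the original assumptions on the matrices, the inner accuracy and the Moreau-Yosida regularization.

**Key words.** nondifferentiable convex optimization, proximal point, quasi-Newton method, merit function.

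**AMS subject classifications.** 65K05, 90C30

**Abbreviated title.** A short convergence proof

## 1 Introduction

We are concerned with the problem

$$\min\{f(x)\mid x\in\Re^n\},\tag{1.1}$$

where $f:\Re^n\to\Re$ is convex and need not be differentiable. Fix $\mu>0$ and let $\|\cdot\|$ be the Euclidean norm. The Moreau-Yosida regularization of $f$ is

$$F(x):=\min\{f(y)+\tfrac12\mu\|y-x\|^2\mid y\in\Re^n\}.\tag{1.2}$$

The minimum is attained at a single point $p(x)$, and the gradient of $F$ is the Lipschitz continuous mapping

$$G(x):=\mu(x-p(x))\in\partial f(p(x));\tag{1.3}$$

see [8]. Newton-type methods for solving (1.1) through the equation $G(x)=0$ were developed by Bonnans, Gilbert, Lemaréchal and Sagastizábal [1], Fukushima and Qi [7], and Mifflin, Sun and Qi [11].

Chen and Fukushima [3] devised such a method whose line search evaluates only $f$. It computes an approximation $v_k$ of $G(x_k)$ by cutting planes, as in [6]. It takes a full quasi-Newton step without a line search when $\|v_k\|$ is sufficiently below a stored value $\eta_k$ and the new point stays in a fixed level set. Their main theorem [3, Theorem 2.1] asserts finite termination when $f$ has a nonempty bounded set of minimizers and the inverse quasi-Newton matrices are bounded. (All our references to statements and proofs in [3] are to the manuscript of September 1995.)

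Their proof first develops error estimates involving $F$ and $\epsilon$-subgradients. It then treats separately the cases where the line search is skipped finitely or infinitely often. Each case is divided again, according to the behavior of the stepsizes or the pattern of the skipped searches, and is settled by passing to subsequences.

Burke and Qian [2] later studied the superlinear convergence of the method with BFGS updates. Tests of the same kind for skipping a line search are used by Themelis and Patrinos [15] and by Mordukhovich, Yuan, Zeng and Zhang [12]. Both of these papers concern other algorithms, and both bound the stepsize from below. The analysis closest to ours is [15, Theorem IV.1], where the unchecked steps are summable perturbations of a Fejér monotone sequence. We know of no earlier simplification of the proof in [3].

Our aim is to prove the theorem of Chen and Fukushima, for the same algorithm and under the same assumptions, from two observations.

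- A step that skips the line search may increase $f$, but by at most a constant times the decrease of $\eta_k$. Hence, for a suitable constant $A$, the quantity $f(x_k)+A\eta_k$ satisfies the line search inequality at every iteration. This is the summability idea of [15], expressed by a merit function.
- Short steps are harmless. The search starts at the approximate proximal point, so a short step retains almost all the decrease already achieved there.

Together they give one inequality, (2.10) below, from which the theorem follows by summation. Section 2 contains this argument and a bound on the number of major iterations. Section 3 proves the three rate theorems of [3] for strongly convex $f$.

No result of [3] is used. We take for granted the elementary subdifferential calculus and the following facts about a finite convex function [8, 14]:

- It is Lipschitz continuous, with bounded subgradients, on bounded sets.
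- Its level sets are compact if its set of minimizers is nonempty and bounded.
- If it is strongly convex with modulus $\nu>0$, then it has exactly one minimizer, and $(g-g')^T(y-y')\ge\nu\|y-y'\|^2$ for $g\in\partial f(y)$ and $g'\in\partial f(y')$.

## 2 The algorithm and its global convergence

We begin by recalling the method. At major iteration $k$, the inner iteration starts from $y_0:=x_k$. For $j=1,2,\ldots$, with subgradients $g_i\in\partial f(y_i)$, it computes

$$f_{k,j}(y):=\max_{0\le i<j}\,[f(y_i)+g_i^T(y-y_i)],\qquad y_j:=\arg\min_y\,\{f_{k,j}(y)+\tfrac12\mu\|y-x_k\|^2\}.\tag{2.1}$$

Write $\Delta_{k,j}:=f(x_k)-f_{k,j}(y_j)$ for the predicted decrease. The inner iteration ends at the first $j$ for which

$$\Delta_{k,j}<\rho\tag{2.2}$$

or

$$f(y_j)\le f(x_k)-\sigma_k\Delta_{k,j}.\tag{2.3}$$

**Algorithm 2.1** (Chen and Fukushima). *The data are $x_0\in\Re^n$, $\rho\ge0$, $M\ge f(x_0)$, numbers $\sigma,c,\gamma\in(0,1)$, and a sequence $\sigma_k\in(\sigma,1)$. For $k=0,1,\ldots$, do the following.*

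1. Run the inner iteration. Stop if it ends with (2.2). Otherwise put $p_k:=y_j$ and $\Delta_k:=\Delta_{k,j}$.
2. Put $v_k:=\mu(x_k-p_k)$. If $k=0$, put $\eta_0:=\|v_0\|$.
3. Choose a symmetric positive definite matrix $B_k$, and put $d_k:=-(B_k^{-1}-\mu^{-1}I)v_k$.
4. If $\|v_k\|\le c\eta_k$ and $f(p_k+d_k)\le M$, put $\tau_k:=1$ and $\eta_{k+1}:=\|v_k\|$, and skip step 5.
5. Put $\eta_{k+1}:=\eta_k$, and let $\tau_k$ be the largest $\tau\in\{1,\gamma,\gamma^2,\ldots\}$ with
$$f(p_k+\tau d_k)\le f(x_k)-\frac{\sigma}{\mu}\,\tau\|v_k\|^2.\tag{2.4}$$
6. Put $x_{k+1}:=p_k+\tau_kd_k$.

In [3], $B_0=I$ and the later matrices come from a quasi-Newton formula, but their origin plays no role here. We shall see that $v_0\ne0$, so step 5 is executed at $k=0$, as prescribed in [3]. We shall also see that $\Delta_{k,j}\ge0$. Thus the choice $\rho=0$ switches off the stopping test, which is the setting of the rate theorems in [3]. The step taken is

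$$s_k:=x_{k+1}-x_k=-\big(\tau_kB_k^{-1}+(1-\tau_k)\mu^{-1}I\big)v_k.\tag{2.5}$$

We first check that the algorithm is well defined. The argument for step 1 is the classical one for cutting planes [9].

**Proposition 2.1** *Suppose that $\rho>0$ or that $x_k$ does not minimize $f$. Then step 1 is finite. If the algorithm does not stop there, then $v_k\ne0$, step 5 is finite, and*

$$f(z)\ge f(x_k)-\Delta_k+v_k^T(z-p_k)\quad\text{for all }z\in\Re^n,\tag{2.6}$$

$$f(x_k)-f(p_k)\ge\sigma\Delta_k\ge\frac{\sigma}{\mu}\|v_k\|^2.\tag{2.7}$$

**Proof:** Since $f(x_k)+g_0^T(y-x_k)\le f_{k,j}(y)\le f(y)$ for all $y$, we have

$$f(x_k)+g_0^T(y_j-x_k)+\tfrac12\mu\|y_j-x_k\|^2\le f_{k,j}(y_j)+\tfrac12\mu\|y_j-x_k\|^2\le F(x_k)\le f(x_k).$$

Hence $\|y_j-x_k\|\le2\|g_0\|/\mu$ and $\Delta_{k,j}\ge f(x_k)-F(x_k)\ge0$. Equality $F(x_k)=f(x_k)$ means $p(x_k)=x_k$, and then $0\in\partial f(x_k)$ by (1.3). So $r:=\max\{\rho,\,f(x_k)-F(x_k)\}$ is positive, and $\Delta_{k,j}\ge r$ whenever (2.2) fails.

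If both tests failed for every $j$, then for all $i<j$,

$$(1-\sigma_k)r<f(y_j)-f_{k,j}(y_j)\le f(y_j)-f(y_i)-g_i^T(y_j-y_i)\le(g_j-g_i)^T(y_j-y_i).$$

This is impossible, because $\{y_j\}$ and $\{g_j\}$ are bounded, so that $\|y_j-y_i\|$ can be made arbitrarily small.

The optimality condition in (2.1) is $v_k\in\partial f_{k,j}(p_k)$, which with $f\ge f_{k,j}$ gives (2.6). Taking $z=x_k$ gives $\Delta_k\ge\|v_k\|^2/\mu$, and (2.7) follows from (2.3). Finally, $\Delta_k\ge r$ implies $f(p_k)<f(x_k)$. Thus $v_k\ne0$, and (2.4) holds for all small $\tau$ by continuity. ∎

Part (a) of the next theorem is [3, Theorem 2.1]. Part (b) is the form of it needed in Section 3.

**Theorem 2.1** *Let the set of minimizers of $f$ be nonempty and bounded, let $\bar f:=\min f$, and suppose that $\{\|B_k^{-1}\|\}$ is bounded.*

*(a) If $\rho>0$, then Algorithm 2.1 stops after finitely many iterations.*

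*(b) If $\rho=0$ and no $x_k$ minimizes $f$, then $v_k\to0$ and $f(x_k)\to\bar f$. In particular, $\{x_k\}$ is bounded and all its accumulation points solve (1.1).*

**Proof:** By (2.7) and the tests in steps 4 and 5, all $x_k$ and $p_k$ lie in the compact set $D:=\{x\mid f(x)\le M\}$. Let $L>0$ be a Lipschitz constant of $f$ on $D$, and let $b>0$ bound $\|B_k^{-1}-\mu^{-1}I\|$. Then

$$f(x_{k+1})-f(p_k)\le Lb\,\tau_k\|v_k\|.\tag{2.8}$$

Define

$$A:=\frac{cLb}{1-c},\qquad\Phi_k:=f(x_k)+A\eta_k,\qquad a_k:=\Phi_k-\Phi_{k+1}.$$

We claim that every completed iteration satisfies

$$a_k\ge\frac{\sigma}{\mu}\,\tau_k\|v_k\|^2.\tag{2.9}$$

If step 5 is executed, this is (2.4). If it is skipped, then $\tau_k=1$ and $\eta_{k+1}=\|v_k\|\le c\eta_k$. Hence $A(\eta_k-\eta_{k+1})\ge Lb\|v_k\|$, and (2.9) follows from (2.8) and (2.7).

Since $\eta_{k+1}\le\eta_k$, we have $f(x_k)-f(x_{k+1})\le a_k$. Now (2.7), (2.8), (2.9) and $\tau_k\le\sqrt{\tau_k}$ give

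$$\sigma\Delta_k\le f(x_k)-f(p_k)\le a_k+Lb\,\tau_k\|v_k\|\le a_k+Lb\sqrt{\mu a_k/\sigma}.\tag{2.10}$$

The $a_k$ are nonnegative and their sum is at most $\Phi_0-\bar f$. So if the algorithm does not stop, then $\Delta_k\to0$. As $\Delta_k\ge\rho$, this proves (a).

In case (b), (2.7) gives $v_k\to0$. For a minimizer $x^*$, (2.6) then gives $f(x_k)-\bar f\le\Delta_k+v_k^T(p_k-x^*)\to0$. ∎

**Remark.** The proof never uses a rejected trial step. Any $\tau_k\in(0,1]$ satisfying (2.4) may therefore be taken in step 5, however small it is.

The same inequality bounds the number of iterations.

**Corollary 2.1** *Under the assumptions of Theorem 2.1(a), and with $L,b,A$ as in its proof, the number of completed major iterations is at most*

$$\Big(f(x_0)-\bar f+\frac{AL}{\sigma}\Big)\max\Big\{\frac{2}{\sigma\rho},\ \frac{4\mu L^2b^2}{\sigma^3\rho^2}\Big\}.$$

**Proof:** Suppose that at least one iteration is completed. By (2.7), $\sigma\|v_0\|^2/\mu\le L\|x_0-p_0\|=L\|v_0\|/\mu$. Hence $\eta_0\le L/\sigma$, and the first factor bounds $\sum a_k$. At each completed iteration, one of the two terms on the right of (2.10) is at least $\sigma\rho/2$. Thus $a_k$ is at least the reciprocal of the second factor. ∎

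## 3 Rates of convergence

Throughout this section we make the following assumption, as is done in the rate theorems of [3].

**(A)** *$\rho=0$, no $x_k$ minimizes $f$, the sequence $\{\|B_k^{-1}\|\}$ is bounded, and $f$ is strongly convex with modulus $\nu>0$.*

By Theorem 2.1(b), $v_k\to0$ and $x_k$ tends to the unique minimizer $x^*$. We write

$$e_k:=x_k-x^*,\qquad q_k:=\frac{\|e_{k+1}\|}{\|e_k\|},\qquad G_k:=G(x_k),\qquad\epsilon_k:=(1-\sigma_k)\Delta_k,\qquad\tilde\nu:=\frac{\mu\nu}{\mu+\nu}.$$

Let $K_0$ be the set of iterations at which step 5 is skipped. For $k\in K_0$ we have $\tau_k=1$, and so $B_ks_k=-v_k$ by (2.5).

The estimates in the first lemma are essentially those of [7] and [10]. We include their short proofs.

**Lemma 3.1** *Under (A), for all $k$ and all $x\in\Re^n$,*

$$\|v_k-G_k\|^2\le\mu\epsilon_k,\tag{3.1}$$

$$\tilde\nu\|x-x^*\|\le\|G(x)\|\le\mu\|x-x^*\|.\tag{3.2}$$

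**Proof:** Add (2.6) at $z=p(x_k)$ to the subgradient inequality $f(p_k)\ge f(p(x_k))+G_k^T(p_k-p(x_k))$. Using (2.3), we obtain

$$(G_k-v_k)^T(p_k-p(x_k))\le f(p_k)-f(x_k)+\Delta_k\le\epsilon_k.$$

This is (3.1), since $G_k-v_k=\mu(p_k-p(x_k))$.

Next put $u:=p(x)-x^*$, so that $x-x^*=u+G(x)/\mu$. By (1.3) and strong convexity, $G(x)^Tu\ge\nu\|u\|^2$. Hence $\|u\|\le\|G(x)\|/\nu$, which gives the left inequality in (3.2). Also $G(x)^T(x-x^*)\ge\|G(x)\|^2/\mu$, which gives the right one. ∎

The accuracy condition of [3], with a parameter $\delta\ge0$, is

$$\epsilon_k\le\frac{\delta^2}{2\mu}\min\{\|G_k\|^2,\|v_k\|^2\}\quad\text{for all large }k.\tag{3.3}$$

By (3.1), it implies $\|v_k-G_k\|\le\delta\min\{\|G_k\|,\|v_k\|\}$ for all large $k$. If $\epsilon_k=o(\|G_k\|^2)$ or $\epsilon_k=o(\|v_k\|^2)$, then (3.1) gives $\|v_k\|/\|G_k\|\to1$. In either case (3.3) therefore holds for every $\delta>0$.

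The next lemma reduces all three rate theorems to estimates for a full quasi-Newton step. It isolates an induction that appears within the proof of [3, Theorem 3.1].

**Lemma 3.2** *Under (A), the set $K_0$ is infinite. If (3.3) holds and $\theta:=\limsup_{k\in K_0}q_k$ satisfies*

$$(1+\delta)^2(\mu+\nu)\,\theta<\nu c,$$

*then $K_0$ contains all large $k$, and consequently $\limsup_{k\to\infty}q_k=\theta$.*

**Proof:** We have $p_k+d_k=x_k-B_k^{-1}v_k\to x^*$ and $f(x^*)<f(x_0)\le M$. So a large $k$ belongs to $K_0$ exactly when $\|v_k\|\le c\eta_k$. If $K_0$ were finite, $\eta_k$ would eventually be a positive constant, and $v_k\to0$ would give a contradiction.

For large $k\in K_0$, we have $\eta_{k+1}=\|v_k\|$, and (3.1)–(3.3) yield

$$\frac{\|v_{k+1}\|}{\eta_{k+1}}\le(1+\delta)^2\,\frac{\|G_{k+1}\|}{\|G_k\|}\le(1+\delta)^2\,\frac{\mu+\nu}{\nu}\,q_k<c.$$

Thus $k+1\in K_0$, and the assertion follows by induction. ∎

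Let $\partial G$ denote Clarke's generalized Jacobian. The only consequence of semismoothness of $G$ at $x^*$ that we use is the following standard one [13], in which $G(x^*)=0$:

$$\sup_{V\in\partial G(x)}\|G(x)-V(x-x^*)\|=o(\|x-x^*\|)\quad\text{as }x\to x^*.\tag{3.4}$$

**Theorem 3.1** *Assume (A), and let $G$ be semismooth at $x^*$. Let $\delta,\beta\ge0$ and $\kappa>0$ be such that (3.3) holds and, for all large $k$, $\|B_k^{-1}\|\le\kappa$ and $\|I-B_k^{-1}V_k\|\le\beta$ for some $V_k\in\partial G(x_k)$. If*

$$(1+\delta)^2(\beta+\kappa\mu\delta)(\mu+\nu)<\nu c,\tag{3.5}$$

*then $\limsup_{k\to\infty}q_k\le\beta+\kappa\mu\delta$, and for all large $k$ we have $\tau_k=1$ and $\|x_{k+1}-x^*\|\le c\|x_k-x^*\|$.*

**Proof:** For large $k\in K_0$,

$$e_{k+1}=(I-B_k^{-1}V_k)e_k-B_k^{-1}(v_k-G_k)-B_k^{-1}(G_k-V_ke_k).$$

By (3.1)–(3.4), the three terms have norms at most $\beta\|e_k\|$, $\kappa\delta\mu\|e_k\|$ and $o(\|e_k\|)$. Hence $\theta\le\beta+\kappa\mu\delta$. By (3.5), Lemma 3.2 applies and this bound is less than $c$. ∎

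**Theorem 3.2** *Assume (A), and let $G$ be semismooth at $x^*$. If $\epsilon_k=o(\|G_k\|^2)$ and $\operatorname{dist}(B_k,\partial G(x_k))\to0$, then $\tau_k=1$ for all large $k$ and $x_k\to x^*$ Q-superlinearly.*

**Proof:** Let $\kappa$ bound $\|B_k^{-1}\|$, and choose $V_k\in\partial G(x_k)$ with $\|B_k-V_k\|\to0$. Then $\|I-B_k^{-1}V_k\|\le\kappa\|B_k-V_k\|\to0$. So Theorem 3.1 applies with arbitrarily small $\beta,\delta>0$. ∎

We turn to the characterization of Dennis and Moré [5]. Note that $s_k\ne0$, since the matrix in (2.5) is positive definite.

**Theorem 3.3** *Assume (A). Let $G$ be Fréchet differentiable at $x^*$ with derivative $H$, and let $\epsilon_k=o(\|v_k\|^2)$. Then $x_k\to x^*$ Q-superlinearly if and only if*

$$\lim_{k\to\infty}\frac{\|(B_k-H)s_k\|}{\|s_k\|}=0.\tag{3.6}$$

*In that case $\tau_k=1$ for all large $k$.*

**Proof:** By (3.2), $\|Hh\|\ge\tilde\nu\|h\|$ for all $h$. Since (3.3) holds for every $\delta>0$, we have $v_k=G_k+o(\|e_k\|)=He_k+o(\|e_k\|)$. Hence, for $k\in K_0$,

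$$(B_k-H)s_k=-v_k-H(e_{k+1}-e_k)=-He_{k+1}+o(\|e_k\|).\tag{3.7}$$

Suppose that (3.6) holds. As $\|s_k\|\le(1+q_k)\|e_k\|$, (3.7) gives $\tilde\nu q_k\le o(1)(1+q_k)$ along $K_0$. Thus $\theta=0$. By Lemma 3.2, $K_0$ contains all large $k$ and $q_k\to0$.

Conversely, suppose that $q_k\to0$. Then $\theta=0$, so by Lemma 3.2, (3.7) holds for all large $k$. Its right side is $o(\|e_k\|)$, while $\|s_k\|\ge(1-q_k)\|e_k\|$. This gives (3.6). ∎

Theorems 3.1 and 3.2 contain the theorems with the same numbers in [3], and Theorem 3.3 contains both Theorem 3.3 and Corollary 3.1 there. In [3], these last two results also assume that $\{\|B_k\|\}$ is bounded and that $G$ is strongly differentiable at $x^*$. It is known in other settings that differentiability at the solution suffices for results of this type; see [4, Theorem 6.3]. The proof of [3, Theorem 3.3] also uses $B_ks_k=-v_k$, which presupposes unit steps. Here Lemma 3.2 supplies them in both directions of the equivalence.

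## 4 Concluding remarks

The global convergence theorem of Chen and Fukushima has been reduced to inequality (2.10). Its derivation uses only the decrease (2.7) at the approximate proximal point, the Lipschitz bound (2.8), and the two acceptance tests. It requires no $\epsilon$-subdifferentials, no comparison of $v_k$ with $G(x_k)$, and no analysis of the stepsizes or of how often the line search is skipped.

The same inequality gives $O(\rho^{-2})$ major iterations when the bound on $\|B_k^{-1}\|$ does not depend on $\rho$. This count does not include the cutting-plane steps. As in [3], the conditions on $B_k$ are hypotheses, and we have not verified them for a particular update formula. For the BFGS update we refer to [2].
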